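\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A sharp convergence threshold for the alternating split Bregman algorithm with H\"older continuous currents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating split Bregman algorithm for a weighted least gradient problem is known to converge weakly if the problem has a minimizer in $H^1$. We determine how far this assumption can be relaxed in conductivity imaging. We work on a bounded convex domain in $\R^n$, $n\geq 2$. The conductivity is bounded below near the boundary, and the current is bounded away from zero and H\"older continuous with exponent $\gamma\in(0,1)$. We construct a conductivity whose potential has gradient in weak $L^{2-\gamma}$ and for which the iterates fail to converge, even as distributions, for every penalty parameter and every initialization. The energies, residuals and dual variables nevertheless converge. The example is sharp: if the gradient of the potential is in $L^{2-\gamma}$, then the iterates converge to the potential in $L^1$.
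\end{abstract}

\section{Introduction}

The alternating split Bregman algorithm of Goldstein and Osher \cite{GO} is used in conductivity imaging \cite{MNTi} to solve the weighted least gradient problem
\[
(P)\hspace{1cm}\min\Big\{\int_\Omega a|\nabla v| \ :\ v|_{\partial\Omega}=f\Big\}.
\]
Here $f$ is a voltage imposed on the boundary, and $a$ is the measured magnitude of the resulting current. Throughout the paper $\Omega\subset\R^n$, $n\geq2$, is bounded, open and convex, $\|\cdot\|$ is the $L^2(\Omega)$ norm, and $\A=\{v\in H^1(\Omega): v|_{\partial\Omega}=f\}$.\\

\textbf{Alternating split Bregman algorithm:}\\

Choose $\lambda>0$ and $b^0,d^0\in (L^2(\Omega))^n$. For $k\geq1$:
\begin{enumerate}
\item Let $u^k$ minimize $\|b^{k-1}+\nabla v-d^{k-1}\|^2$ over $v\in\A$.
\item Let $d^k$ minimize $\int_\Omega a|d|+\frac\lambda2\|b^{k-1}+\nabla u^k-d\|^2$ over $d\in(L^2(\Omega))^n$.
\item Set $b^k=b^{k-1}+\nabla u^k-d^k$.
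\end{enumerate}

Convergence in finite dimensions was proved in \cite{COS,Se}. Using a theorem of Svaiter \cite{Sv}, Moradifam and Nachman \cite{MN} treated arbitrary Hilbert spaces, assuming that the primal and dual problems have solutions. For $(P)$ their result says that $u^k$ converges weakly in $H^1$ to a minimizer, provided that \emph{some minimizer belongs to $H^1$} (see also \cite{MNTi}). The minimizer need not be unique.

The functional in $(P)$ controls only the $L^1$ norm of the gradient, so this assumption comes from the algorithm and not from the problem. Without it one cannot expect convergence in $H^1$. However, if $a$ is bounded away from zero then minimizing sequences are precompact in $L^1$. It is therefore natural to ask whether a minimizer in $W^{1,p}$ with $p<2$ is enough for convergence in $L^1$.

The results known to us do not decide this. The counterexamples for the Douglas-Rachford algorithm in \cite{BC,BLW} concern strong convergence for abstract operators, and their iterates do converge weakly. Ryu, Liu and Yin \cite{RLY} analyze objective values and residuals for finite-dimensional problems without solutions. Uniqueness in $BV$ would help to identify the limit. It is known for positive weights in $C^{1,1}$ \cite{JMN} and when there is a suitable $C^1$ minimizer \cite{MNTa}, but it can fail for weights in $C^{1,\alpha}$, $\alpha<1$ \cite{JMN}.

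We answer the question in the following setting.

\begin{definition}
Let $\sigma:\Omega\to(0,\infty)$ be measurable and bounded away from zero near $\partial\Omega$, and let $u\in W^{1,1}(\Omega)$. We call $(\sigma,u)$ admissible if the current $J=\sigma\nabla u$ is divergence free and $a=|J|$ lies between two positive constants. The algorithm is then run with this weight $a$ and with $f=u|_{\partial\Omega}$.
\end{definition}

We have dropped the minus sign in Ohm's law. The potential $u$ minimizes $(P)$ in $W^{1,1}$. Since $|\nabla u|=a/\sigma$, it lies in $W^{1,p}$ exactly when $1/\sigma\in L^p$. We write $C^s$ for $C^{0,s}$ if $0<s\leq1$, and for $C^{1,s-1}$ if $1<s<2$. Our main result is the following example.

\begin{theorem}\label{main}
Let $0<\gamma<1$. There are an admissible pair $(\sigma,u)$ and a function $\varphi\in L^\infty(\Omega)$ with the following properties.
\begin{enumerate}
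\item The conductivity $\sigma$ is bounded, and is smooth outside a sphere of dimension $n-2$ (two points if $n=2$). Near $\partial\Omega$ we have $\sigma=1$ and $u=x_n$. Moreover $J\in C^\gamma(\overline\Omega)$, $a\in C^{2\gamma}(\overline\Omega)$, and
\begin{equation}\label{bigO}
|\{\sigma<\eps\}|=O(\eps^{2-\gamma})\quad\hbox{as }\eps\to0.
\end{equation}
\item For all $\lambda$, $b^0$ and $d^0$ we have $\lambda b^k\to J$ and $\nabla u^{k+1}-d^k\to0$ in $L^2$, and $\int_\Omega a|\nabla u^k|\to\int_\Omega a|\nabla u|$. However,
\begin{equation}\label{osc}
\liminf_{k\to\infty}\int_\Omega\varphi u^k\leq\frac12,\qquad \limsup_{k\to\infty}\int_\Omega\varphi u^k\geq\frac32 .
\end{equation}
The means $\bar u^k=(u^1+\dots+u^k)/k$ also satisfy (\ref{osc}). Neither $u^k$ nor $\bar u^k$ converges in the sense of distributions.
\end{enumerate}
\end{theorem}

No such example exists if $O$ is replaced by $o$ in (\ref{bigO}).

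\begin{theorem}\label{conv}
Let $0<\gamma<1$, and let $(\sigma,u)$ be admissible with $J\in C^\gamma_{loc}(\Omega)$ and
\begin{equation}\label{littleo}
|\{\sigma<\eps\}|=o(\eps^{2-\gamma})\quad\hbox{as }\eps\to0.
\end{equation}
Then $u^k\to u$ in $L^1$ and $\lambda b^k\to J$ in $L^2$, for all $\lambda$, $b^0$ and $d^0$. If $n=2$, the assumption on $J$ holds whenever $a\in C^{2\gamma}(\overline\Omega)$.
\end{theorem}

Condition (\ref{bigO}) implies $1/\sigma\in L^p$ for all $p<2-\gamma$, while $1/\sigma\in L^{2-\gamma}$ implies (\ref{littleo}). This gives the exact exponent.

\begin{corollary}
Let $0<\gamma<1$ and $p\geq1$. The iterates $u^k$ converge in $L^1$ for every admissible pair with $J\in C^\gamma(\overline\Omega)$ and $u\in W^{1,p}(\Omega)$ if and only if
\[p\geq2-\gamma .\]
If $n=2$, the same is true with $a\in C^{2\gamma}(\overline\Omega)$ in place of $J\in C^\gamma(\overline\Omega)$.
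\end{corollary}

Taking $\gamma$ small, we see that the $H^1$ minimizer required in \cite{MN} cannot be replaced by a $W^{1,p}$ minimizer for any $p<2$. This is so even for a positive continuous weight on a ball with linear boundary data. For a H\"older continuous current the exponent can be lowered, by exactly the H\"older exponent.

Level sets that merge inside an axially symmetric calibration were used by Jerrard, Moradifam and Nachman \cite{JMN} to produce non-uniqueness, and our example starts from that mechanism. Non-uniqueness alone does not prevent convergence, so we also make the algorithm prefer different minimizers at different scales. Competition of this kind is familiar from zero temperature limits \cite{ER} and from selection problems for Hamilton-Jacobi equations \cite{MNiT}.

In Section 2 we compare the iterates with a regularized problem. Theorem \ref{main} is proved in Section 3 and Theorem \ref{conv} in Section 4.

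\section{The algorithm without a minimizer in $H^1$}

Let $(\sigma,u)$ be admissible and put $\nu=J/a$. For an integrable vector field $d$ define
\begin{equation}\label{excess}
E(d)=\int_\Omega (a|d|-J\cdot d)=\frac12\int_\Omega a|d|\,\Big|\frac d{|d|}-\nu\Big|^2 .
\end{equation}
This functional is non-negative, convex, and Lipschitz on $L^1$. Since $J$ is divergence free, $E(\nabla v)=\int a|\nabla v|-\int a|\nabla u|$ for every $v\in W^{1,1}$ with trace $f$. The potential $u$ is Lipschitz near $\partial\Omega$, so mollifying it in the interior shows that it lies in the $W^{1,1}$ closure of $\A$. Set
\[
K(t)=\min_{w\in\A}\ \{\|\nabla w\|^2+tE(\nabla w)\},\qquad t>0 .
\]
The following proposition contains all that we shall use about the algorithm.

\begin{proposition}\label{shadow}
Assume $K(t)=o(\sqrt t)$ as $t\to\infty$, and let $\lambda$, $b^0$, $d^0$ be arbitrary. Then $\lambda b^k\to J$ and $\nabla u^{k+1}-d^k\to0$ in $L^2$, and $E(\nabla u^k)\to0$. Moreover there are a constant $M$ and functions $v^k\in\A$ such that $\|\nabla u^k-\nabla v^k\|\to0$ and, for all large $k$,
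\begin{equation}\label{quasi}
\|\nabla v^k\|^2+\frac k\lambda E(\nabla v^k)\leq 10\,K(k/\lambda)+M .
\end{equation}
Inequality (\ref{quasi}) also holds with $\bar u^k$ in place of $v^k$.
\end{proposition}

Estimates like (\ref{identity}) below are standard (compare \cite[Lemma 4]{RLY}). The moving comparison point in Step 3 is adapted from the analysis of the subgradient method by Zamani and Glineur \cite{ZG}.\\

{\bf Proof.} Dividing $\sigma$ by $\lambda$, we may assume $\lambda=1$.

\emph{Step 1: an identity.} For $k\geq1$, the optimality of $d^k$ gives $|b^k|\leq a$ and $b^k\cdot d^k=a|d^k|$. Put
\[\beta^k=b^k-J,\qquad z^k=d^k+\beta^k=\nabla u^k+\beta^{k-1}.\]
Then $z^{k+1}-z^k=\nabla u^{k+1}-d^k$. By the optimality of $u^{k+1}$, the field $z^{k+1}-z^k+\beta^k$ is orthogonal to $\nabla u^{k+1}-\nabla w$ for every $w\in\A$. Hence
\[\langle z^{k+1}-z^k,z^{k+1}-\nabla w\rangle=-\langle\beta^k,d^k-\nabla w\rangle ,\]
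which can be written as
\begin{multline}\label{identity}
\|z^{k+1}-\nabla w\|^2+\|z^{k+1}-z^k\|^2+2E(d^k)+2\int_\Omega(a|\nabla w|-b^k\cdot\nabla w)\\
=\|z^k-\nabla w\|^2+2E(\nabla w).
\end{multline}
All terms on the left are non-negative.

Let $\Pi$ be the projection onto $\nabla\A$ and $Q$ the proximal map of $d\mapsto\int a|d|$. As in \cite{Se}, the sequence $b^k+d^k$, $k\geq1$, is an orbit of the non-expansive map $\frac12(Id+(2\Pi-Id)(2Q-Id))$. Thus $\|z^{k+1}-z^k\|$ is non-increasing.

Let $B_k=K(k)+\|z^1\|^2+1$, and let $w^*$ attain $K(k)$. Summing (\ref{identity}) gives
\begin{equation}\label{sum}
\|z^{j+1}-\nabla w^*\|^2+\sum_{i=1}^j\big(\|z^{i+1}-z^i\|^2+2E(d^i)\big)\leq2B_k,\qquad j\leq k .
\end{equation}
Therefore
\begin{equation}\label{bounds}
\max_{j\leq k+1}\|z^j\|^2\leq6B_k,\qquad \|z^{k+1}-z^k\|^2\leq 2B_k/k\to0 .
\end{equation}

\emph{Step 2: the dual variable.} Fix $w\in\A$. By (\ref{bounds}), the difference $\|z^k-\nabla w\|^2-\|z^{k+1}-\nabla w\|^2$ is $O(B_k/\sqrt k)=o(1)$. So (\ref{identity}) gives
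\[\limsup_{k\to\infty}\int_\Omega(a|\nabla w|-b^k\cdot\nabla w)\leq E(\nabla w).\]
Letting $w\to u$ in $W^{1,1}$, we obtain
\[\int_\Omega\frac{|\beta^k|^2}{2\sigma}\leq\int_\Omega(a|\nabla u|-b^k\cdot\nabla u)\to0 .\]
Thus $\beta^k\to0$ in measure, and in $L^2$ because $|\beta^k|\leq2a$.

By (\ref{bounds}) we now have $\|\nabla u^k\|,\|\nabla\bar u^k\|\leq\sqrt{6B_k}+o(1)$. Since $k\nabla\bar u^k=\sum_{j=1}^kd^j+b^k-b^0$, (\ref{sum}) gives $kE(\nabla\bar u^k)\leq B_k+C$. This proves (\ref{quasi}) for $\bar u^k$.

\emph{Step 3: the last iterate.} Fix a large $k$ and set
\[l=\lfloor k/2\rfloor,\qquad \eps=\sup_{j\geq l}\|\beta^j\|,\qquad m=1+\frac{\sqrt\eps\,k}{B_k},\qquad\theta_j=\frac1{k+m-j}.\]
Note that $\theta_{j+1}(1-\theta_j)=\theta_j$. Starting from $w_l=w^*$ and $c_l=\nabla w^*$, define for $l<j<k$
\[w_j=(1-\theta_j)w_{j-1}+\theta_ju^j,\qquad c_j=(1-\theta_j)c_{j-1}+\theta_jd^j .\]
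Since $\nabla u^j-d^j=\beta^j-\beta^{j-1}$, the fields $s_j=\nabla w_j-c_j-\theta_j\beta^j$ satisfy
\[s_j=(1-\theta_j)s_{j-1}-\big(\theta_j-(1-\theta_j)\theta_{j-1}\big)\beta^{j-1}.\]
By induction $\|s_j\|\leq\eps\theta_j$, so that $E(\nabla w_j)\leq E(c_j)+C\eps\theta_j$.

Let $D_j=\|z^{j+1}-\nabla w_j\|^2$. We have $z^j-\nabla w_j=(1-\theta_j)(z^j-\nabla w_{j-1})+\theta_j\beta^{j-1}$. Hence (\ref{identity}) with $w=w_j$ yields
\[D_j\leq(1-\theta_j)D_{j-1}+2\big(E(c_j)-E(d^j)\big)+C\eps\theta_j .\]
Convexity of $E$ gives $\theta_{j+1}(E(c_j)-E(d^j))\leq E(c_{j-1})-E(c_j)$. Consequently
\[\theta_{j+1}D_j+2E(c_j)\leq\theta_jD_{j-1}+2E(c_{j-1})+C\eps(\theta_{j+1}-\theta_j).\]
We sum over $j$, using $\theta_{l+1}\leq2/k$, $\theta_k=1/m$, $D_l\leq2B_k$ and $E(c_l)\leq B_k/k$. With $v^k=w_{k-1}$ the result is
\[\frac1m\|z^k-\nabla v^k\|^2+2E(\nabla v^k)\leq\frac{6B_k}k+\frac{C\eps}m .\]
As $k\to\infty$ we have $\eps\to0$ and $mB_k/k\to0$, while $\eps/m\leq\sqrt\eps B_k/k$. Hence $\|z^k-\nabla v^k\|\to0$ and $kE(\nabla v^k)\leq(3+o(1))B_k$. It follows that $\|\nabla u^k-\nabla v^k\|\to0$ and $\|\nabla v^k\|^2\leq(6+o(1))B_k$. This proves (\ref{quasi}), and also $E(\nabla u^k)\to0$. \hfill$\Box$

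\section{Divergence of the alternating split Bregman algorithm}

Write $r=|(x_1,\dots,x_{n-1})|$ and $y=x_n$, and let $e_r$, $e_n$ be the corresponding unit vectors. We describe the example in the $(r,y)$ half plane, and identify a set in the half plane with the set it generates in $\R^n$.

The level curves with $|u|\leq1$ will all pass through one point $(r_*,0)$. In the region $r<r_*$ they can then be relabelled monotonically without changing $\int a|\nabla u|$. On their way to that point they cross a sequence of valves, which squeeze the outer and the central curves in turn. By (\ref{quasi}), at a suitable time the algorithm must choose a labelling that is nearly constant on the curves squeezed by a given valve.

We begin with the building block. Fix a smooth $\zeta:\R\to[0,1]$ with $\zeta=0$ on $(-\infty,1/4]$ and $\zeta=1$ on $[3/4,\infty)$. Let $\Theta:\R\to\R$ be smooth and odd, with $\Theta'>0$ and $\Theta(\eta)=\eta$ for $|\eta|\geq4$. Put
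\[\Theta_\xi(\eta)=(1-\zeta(\xi))\eta+\zeta(\xi)\Theta(\eta).\]
For $0<h\leq\ell\leq1$, a \emph{block of type} $(\Theta,\ell,h)$ is a strip $\{r=r_0+s\ell\xi:\ 0\leq\xi\leq1\}\subset\{r\geq1\}$, where $s=\pm1$, foliated by the \emph{leaves} $y=h\Theta_\xi(\eta)$, $\eta\in\R$. Put $\kappa=h/\ell$. The leaves have slope at most $C\kappa$, with $C$ independent of $\Theta$.

\begin{lemma}\label{block}
Each block carries a smooth divergence free field $J$ normal to the leaves, with $J\cdot e_n>0$, and with $J=e_n$ unless $1/4\leq\xi\leq3/4$ and $|y|\leq4h$. For $i=0,1,2$ it satisfies
\[|J|\geq 1/C_\Theta,\qquad|D^i(J-e_n)|\leq C_\Theta\kappa h^{-i},\qquad|D^i(|J|-1)|\leq C_\Theta\kappa^2h^{-i},\]
where $C_\Theta$ does not depend on $r_0$, $\ell$ or $h$.
\end{lemma}
{\bf Proof.} Let $Y=y/h$. The leaves have slope $s\kappa\mu(\xi,Y)$, where $\mu(\xi,\Theta_\xi(\eta))=\partial_\xi\Theta_\xi(\eta)$. The function $\mu$ is smooth, odd in $Y$, and supported in $[1/4,3/4]\times[-4,4]$. The orthogonal trajectories of the leaves solve $d\xi/dY=-\kappa^2\mu(\xi,Y)$, and every solution is even in $Y$.

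Let $\Xi$ be the value at $Y=4$ of the solution through $(\xi,Y)$. Then $\Xi=\xi+\kappa^2G$, where $G$ is a smooth function of $(\kappa^2,\xi,Y)\in[0,1]\times\R^2$. By evenness, $G$ vanishes for $(\xi,Y)$ outside the above rectangle. Also $\partial_\xi\Xi>0$, and so $\partial_\xi\Xi\geq1/C_\Theta$ by compactness. Define
\[\rho=r_0+s\ell\,\Xi=r+s\ell\kappa^2G,\qquad J=(\rho/r)^{n-2}(-\rho_ye_r+\rho_re_n).\]
This field is divergence free in $\R^n$ and normal to the leaves. The estimates follow from $1/2\leq\rho/r\leq2$, $\rho_r=1+\kappa^2G_\xi$ and $\rho_y=s\kappa G_Y$. For the last one, note that $\rho_y$ enters $|J|$ only through its square. \hfill$\Box$\\

{\bf The profiles.} Fix smooth odd non-decreasing functions $H$, $S_0$, $S_1$ such that
\begin{itemize}
\item $H(\eta)=\eta/2$ on $[0,1]$, $H'>1/2$ on $(1,\infty)$, and $H(\eta)=\eta$ for $\eta\geq2$;
\item $S_0'\geq1$ on $[0,1/4]$, $S_0$ is constant on $[1/3,3]$, and $S_0(\eta)=\eta$ for $\eta\geq4$;
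\item $S_1=0$ on $[0,2/3]$, $S_1'\geq1$ on $[3/4,1]$, and $S_1(\eta)=\eta$ for $\eta\geq4$.
\end{itemize}
Let $F$ be the inverse function of $2H$, and $F^i$ its $i$-th iterate. Then $0<F'\leq1$, $F$ is the identity on $[-1,1]$, and $F(\eta)=\eta/2$ for $|\eta|\geq4$. Moreover $F^i\to1$ uniformly on $[1,4]$. Since $F'(1)=1$, it follows that
\begin{equation}\label{F}
(F^i)'\geq c\,2^{-i/2}\ \hbox{ on }[-4,4],\qquad\hbox{and hence}\qquad (F^i)'\geq c\,2^{-i}\ \hbox{ on }\R .
\end{equation}

Put $h_i=2^{-i}$, $\ell_i=h_i^{1-\gamma}$ and $R=2+2\sum_{i\geq0}\ell_i$. The algorithm commutes with translations and with the dilations $u\mapsto tu(\cdot/t)$, $\sigma\mapsto\sigma(\cdot/t)$. We may therefore assume that $\Omega$ contains the cylinder $\{r\leq R,\ |y|\leq4\}$.

The construction depends on two integers. We choose $q\geq1$ at the end of the proof, and set
\[\delta=2^{-q/3}.\]
The integer $N>q$ is taken sufficiently large in terms of $q$; in particular $F^N(4)\leq1+\delta$. \emph{In this section the constants $c$ and $C$ do not depend on $q$, $N$, or the indices $i$, $j$.} Constants that depend on $q$ are written $C_q$.\\

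{\bf The construction.} For $j\geq1$ let $L_j=2^{\gamma q}\ell_{jN}$. \emph{Valve $j$} consists of three consecutive strips of width $L_j$. The first is a block of type
\[\big((1-\delta)S_{j\bmod2}+\delta\, Id,\ L_j,\ h_{jN}\big)\]
with $s=1$. The second, called the \emph{channel}, has horizontal leaves. The third is the mirror image of the first. Thus each leaf exits a valve at the height at which it entered.

Starting at $r=1$ and moving to the right, place blocks of type $(H,\ell_i,h_i)$ with $s=1$, for $i=0,1,2,\dots$, and insert valve $j$ just before block $jN$. These \emph{inner} blocks accumulate at a line $r=r_*$. Immediately to the right of this line place the \emph{outer} blocks, of the same types but with $s=-1$, in the order $i=\dots,2,1,0$ and with no valves. For large $N$ all these strips lie in $\{r<R\}$. Elsewhere let the leaves be horizontal and $J=e_n$. We say that the two blocks with index $i$ have \emph{level} $i$, and that valve $j$ has level $jN$.

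Let $u=y$ for $r\leq1$ and for $r\geq R$, and extend $u$ to $r\neq r_*$ so that it is constant on leaves. On the edge $\xi=0$ of the inner and outer blocks of level $i$, and on both edges of a valve of level $i$, we have
\[u=U_i(y):=F^i(y/h_i).\]
By (\ref{F}), $c\leq U_i'\leq1/h_i$. Hence $c\leq\partial_yu\leq|\nabla u|\leq C\partial_yu$, and at level $i$
\begin{equation}\label{grad}
\partial_yu\leq\frac2{h_i}\ \hbox{ in inner and outer blocks},\qquad\partial_yu\leq\frac1{\delta h_i}\ \hbox{ in valves}.
\end{equation}
Also $u=y$ for $|y|\geq2$. In all strips of level at least $i$ we have $u=U_i(y)$ and $J=e_n$ for $|y|\geq4h_i$. So $u$ and $J$ extend smoothly across $r=r_*$, except at the sphere $\Sigma=\{r=r_*,\ y=0\}$.

\begin{lemma}\label{pair}
With $a=|J|$ and $\sigma=a/|\nabla u|$, the pair $(\sigma,u)$ is admissible and satisfies part 1 of Theorem \ref{main}. Moreover $c\leq a\leq C$.
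\end{lemma}
{\bf Proof.} Only three functions $\Theta$ occur, and $\kappa\leq h^\gamma$ in every block. By Lemma \ref{block}, $J-e_n$ is a uniformly convergent sum of smooth divergence free fields with disjoint compact supports and uniformly bounded $C^\gamma$ norms. So $J$ is divergence free and belongs to $C^\gamma$. In the same way $a\in C^{2\gamma}$. In the valves $|a-1|\leq C_q2^{-2\gamma N}\leq1/2$ for large $N$, which gives $c\leq a\leq C$. Both $J$ and $\nabla u$ are upward normals to the leaves, so $J=\sigma\nabla u$. Since $|\nabla u|\geq c$, $\sigma$ is bounded.

Let $t$ be large. By (\ref{grad}), the set $\{|\nabla u|>t\}$ meets only strips of level $i$ with $h_i\leq C_q/t$. Their total width is at most $C_qt^{\gamma-1}$. The set meets each vertical line in measure at most $C/t$, because $\int_{-2}^2\partial_yu\,dy=4$. This proves (\ref{bigO}). In particular $\nabla u\in L^1$, and $u\in W^{1,1}$ because $\Sigma$ has codimension two. \hfill$\Box$\\

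To valve $j$ we attach the numbers
\[A_j=h_{jN+q}^{-\gamma}=\frac{L_j}{h_{jN}},\qquad\eps_j=h_{jN+q}^{1+\gamma},\qquad t_j=\frac{A_j}{\eps_j}.\]

\begin{lemma}\label{upper}
We have $K(t_j)\leq C_1A_j$, where $C_1\geq 1$ is independent of $q$, $N$ and $j$.
\end{lemma}
{\bf Proof.} Let $\psi$ be odd, with $\psi(\tau)=\tau$ for $\tau\geq1$. On $[0,1]$ let
\[\psi(\tau)=\min(4\tau,1)\ \hbox{ if $j$ is even},\qquad\psi(\tau)=\max(4\tau-3,0)\ \hbox{ if $j$ is odd}.\]
Put $i=jN+q$, and let $r_-<r_+$ be the edges $\xi=0$ of the inner and outer blocks of level $i$. For large $N$ the valves between them have total width at most $\ell_i$, so $\ell_i\leq r_+-r_-\leq C\ell_i$. With $\vartheta=(r-r_-)/(r_+-r_-)$, define a Lipschitz function $w\in\A$ by
\[
w=\begin{cases}\psi(u),&r\leq r_-,\\ (1-\vartheta^2)\psi(U_i(y))+\vartheta^2U_i(y),&r_-\leq r\leq r_+,\\ u,&r\geq r_+.\end{cases}
\]
We must show that $E(\nabla w)\leq C\eps_j$ and $\|\nabla w\|^2\leq CA_j$. Since $w=u=y$ for $|y|\geq2$, we need only consider $|y|\leq2$.

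In the middle strip $0<\partial_yw\leq4/h_i$, and $\partial_rw=0$ for $|y|\geq h_i$. For $|y|\leq h_i$ we have $|\partial_rw|\leq C\vartheta/\ell_i$ and $\partial_yw\geq\vartheta^2/h_i$. So over this strip
\[\int|\nabla w|\leq C\ell_i,\qquad\int|\nabla w|^2\leq\frac{C\ell_i}{h_i}=CA_j,\qquad\int\frac{(\partial_rw)^2}{\partial_yw}\leq\frac{Ch_i^2}{\ell_i}=C\eps_j .\]
Outside the middle strip $\nabla w$ is a non-negative multiple of $J$. Inside it $|\nu-e_n|\leq Ch_i^\gamma$, and
\[|\nabla w|\,\Big|\frac{\nabla w}{|\nabla w|}-e_n\Big|^2=2(|\nabla w|-\partial_yw)\leq\frac{(\partial_rw)^2}{\partial_yw}.\]
By (\ref{excess}), $E(\nabla w)\leq C\eps_j+Ch_i^{2\gamma}\ell_i\leq C\eps_j$.

Outside the middle strip $|\nabla w|\leq C\partial_yw$ and $\int_{-2}^2(\partial_yw)^2dy\leq4\sup_y\partial_yw$. By (\ref{grad}), the inner and outer blocks contribute at most $C\sum_{l<i}h_l^{-\gamma}\leq CA_j$ to $\|\nabla w\|^2$. Valves $1,\dots,j-1$ contribute at most $C\delta^{-1}2^{-\gamma N}A_j$, which is at most $CA_j$ for large $N$. The regions beyond the two blocks of level $0$ contribute at most $C$.

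It remains to consider valve $j$. Let $h=h_{jN}$. On each vertical line in the valve, $w(r,h\Theta_\xi(\eta))=W(\eta):=\psi(F^{jN}(\eta))$ for some $\xi$. Hence
\[\int_{-4h}^{4h}(\partial_yw)^2dy=\frac2h\int_0^4\frac{W'(\eta)^2}{\Theta_\xi'(\eta)}\,d\eta\leq\frac Ch .\]
Indeed, on $[0,1]$ we have $W=\psi$, and $\Theta_\xi'\geq1$ wherever $\psi'\neq0$. On $[1,4]$ we have $\Theta_\xi'\geq\delta$, $0\leq W'\leq1$ and $\int_1^4W'\leq\delta$. For $|y|\geq4h$ we have $\partial_yw\leq1/h$. So the valve contributes at most $CL_j/h=CA_j$. \hfill$\Box$\\

Let $I_0=[1/3,2/3]$. Let $\Lambda(v)$ be the average of $v(r\omega,y)-v(r\omega,-y)$ over $(r,\omega,y)\in[1/2,1]\times S^{n-2}\times I_0$, with respect to the product measure. Then $\Lambda(v)=\int_\Omega\varphi v$ for a bounded function $\varphi$. The function $w$ above has $\Lambda(w)=2$ for even $j$ and $\Lambda(w)=0$ for odd $j$. We now show that every function of comparable cost behaves in nearly the same way.

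\begin{lemma}\label{rigid}
Let $C_0\geq1$, and let $v\in\A$ satisfy $\|\nabla v\|^2+t_jE(\nabla v)\leq C_0A_j$. Then
\[|\Lambda(v)-2|\leq CC_0\sqrt\delta\ \hbox{ if $j$ is even},\qquad|\Lambda(v)|\leq CC_0\sqrt\delta\ \hbox{ if $j$ is odd}.\]
\end{lemma}
{\bf Proof.} By density we may assume $v-y\in C_c^\infty(\Omega)$. Set $v=y$ outside $\Omega$, and fix $R_1\geq R+1$ with $\Omega\subset\{r<R_1\}$. Let $h=h_{jN}$, and let $y=\Gamma(r,\eta)$ be the leaf that enters valve $j$ at height $h\eta$. With $I_1=[2,3]$ and $I\in\{\pm I_0,\pm I_1\}$, let $V_I(r)$ be the average of $v(r\omega,\Gamma(r,\eta))$ over $(\omega,\eta)\in S^{n-2}\times I$. For $r\leq1$ and $|\eta|\leq1$ we have $\Gamma=\eta$. So $\Lambda(v)$ is the average of $V_{I_0}-V_{-I_0}$ over $[1/2,1]$.

\emph{Step 1: transport along leaves.} Let $Z\subset\{1/2\leq r\leq R_1\}$ be a strip of width $\ell\geq\eps_j$, with $J=e_n$ near its edges. Suppose that $\partial_\eta\Gamma\geq\tau>0$ in $Z$ for $\eta\in I$. We claim that
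\begin{equation}\label{transport}
\mathop{\rm osc}_ZV_I\leq CC_0\,\frac{\sqrt{\eps_j\ell}}\tau .
\end{equation}
Since $J$ is tangent to the edges, $\int_ZJ\cdot\nabla(v-y)=0$. Therefore
\[\int_{Z\cap\Omega}a|\nabla v|\leq E(\nabla v)+\int_{Z\cap\Omega}J\cdot e_n\leq CC_0\ell .\]
The derivative of $v$ along the leaves is at most $C|\nabla v|\,\big|\nabla v/|\nabla v|-\nu\big|$ in absolute value, and vanishes outside $\Omega$. By (\ref{excess}) and the Cauchy-Schwarz inequality, its norm in $L^1(Z)$ is at most $CC_0\sqrt{\eps_j\ell}$. The change of variables $y=\Gamma(r,\eta)$ now gives (\ref{transport}).

We shall use (\ref{transport}) together with the identity $2^{\gamma q}\eps_j=\delta^3h^{1+\gamma}$.

\emph{Step 2: the leaves with $\eta\in\pm I_0$.} In an inner block or a valve of level $i\leq jN$ we may take $\tau=\delta h_i/2$, and the width is at most $3\cdot2^{\gamma q}\ell_i$. So the right side of (\ref{transport}) is at most
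\[CC_0\sqrt\delta\,(h/h_i)^{(1+\gamma)/2}.\]
The same bound with $i=0$ holds on $1/2\leq r\leq1$. Summing over $i$, we see that $V_{\pm I_0}$ oscillates by at most $CC_0\sqrt\delta$ between $r=1/2$ and the end of valve $j$.

\emph{Step 3: the leaves with $\eta\in\pm I_1$.} In valve $j$ the oscillation is again at most $CC_0\sqrt\delta$. After the valve these leaves have $|y|\geq2h$. They therefore run horizontally past $\Sigma$, up to the edge $\xi=0$ of the outer block of level $jN$. This stretch has width at most $C\ell_{jN}$ and $\tau=h$, so it contributes at most $CC_0\sqrt\delta$.

In the outer block of level $i<jN$ we have $\Gamma=h_iH_\xi(F^{jN-i}(\eta))$. By (\ref{F}) we may take $\tau=c\sqrt{hh_i}$, and (\ref{transport}) gives the bound $CC_0\sqrt\delta\,(h/h_i)^{\gamma/2}$. The same bound with $i=0$ holds on the remaining stretch up to $r=R_1$. There $v=y=F^{jN}(\eta)\in\pm[1,1+\delta]$. Summing, we find that in valve $j$
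\begin{equation}\label{anchor}
|V_{\pm I_1}\mp1|\leq CC_0\sqrt\delta .
\end{equation}

\emph{Step 4: the channel.} Suppose that $I$ and $I'$ lie in an interval of length at most $3$ on which $S_{j\bmod 2}$ is constant. In the channel of valve $j$, the corresponding leaves lie in a horizontal layer of thickness $3\delta h$. Apply the Cauchy-Schwarz inequality on vertical segments and average over the width $L_j$. We obtain a value of $r$ in the channel with
\[|V_I(r)-V_{I'}(r)|^2\leq\frac{C\delta h}{L_j}\|\nabla v\|^2\leq CC_0\delta .\]
For odd $j$ we take $(I,I')=(I_0,-I_0)$, and Step 2 gives the result. For even $j$ we take $(I_0,I_1)$ and $(-I_0,-I_1)$, and use (\ref{anchor}) and Step 2. \hfill$\Box$\\

{\bf Proof of Theorem \ref{main}:} Let $C_0=21C_1$. Choose $q$ so that $CC_0\sqrt\delta\leq1/2$ in Lemma \ref{rigid}, and then fix $N$. These choices do not involve $\lambda$, $b^0$ or $d^0$. Part 1 is Lemma \ref{pair}.

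The function $K$ is non-decreasing and $t_{j+1}/t_j$ is constant. So Lemma \ref{upper} gives $K(t)=O(t^{\gamma/(1+2\gamma)})=o(\sqrt t)$. Proposition \ref{shadow} therefore applies, and yields the three convergence statements in part 2.

Let $k_j=\lfloor\lambda t_j\rfloor$, and let $v$ be $v^{k_j}$ or $\bar u^{k_j}$. Since $A_j\to\infty$, (\ref{quasi}) shows that for large $j$
\[\|\nabla v\|^2+t_jE(\nabla v)\leq2(10K(t_j)+M)\leq C_0A_j .\]
By Lemma \ref{rigid}, $\Lambda(v)\geq3/2$ for even $j$ and $\Lambda(v)\leq1/2$ for odd $j$. As $u^k-v^k\to0$ in $H^1$, this proves (\ref{osc}) for $u^k$ and $\bar u^k$. Finally, both sequences are bounded in $W^{1,1}$, hence precompact in $L^1$. Convergence in distributions would imply convergence in $L^1$, contradicting (\ref{osc}). \hfill$\Box$

\section{Convergence at the critical exponent}

In the next two lemmas $(\sigma,u)$ is admissible, $J\in C^\gamma_{loc}(\Omega)$, and (\ref{littleo}) holds. Constants may depend on the pair. We first approximate $u$ by Lipschitz functions whose gradients remain almost parallel to $J$.

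\begin{lemma}\label{trunc}
For large $g$ there are $w_g\in\A$ with $|\nabla w_g|\leq Cg$ such that, as $g\to\infty$,
\[w_g\to u\ \hbox{ in }W^{1,1},\qquad\|\nabla w_g\|^2=o(g^\gamma),\qquad E(\nabla w_g)=o(g^{-1-\gamma}).\]
\end{lemma}
{\bf Proof.} Testing $\nabla\cdot J=0$ with $(u-\max f)_+$ and $(\min f-u)_+$ shows that $u$ is bounded. Choose a compact set $S\subset\Omega$ such that $\nabla u$ is bounded outside a compact subset of the interior of $S$. Choose $X\in C_c^\infty(\Omega;\R^n)$ with $|X|\leq1$ and $X\cdot\nu\geq3/4$ on $S$, and let $\Phi_t$ be its flow. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near ${\rm supp}\,X$.

Let $\tilde u=\chi u_\eps+(1-\chi)u$, where $u_\eps$ is the standard mollification at a scale $\eps\leq1/g$ so small that $\|\tilde u-u\|_{W^{1,1}}\leq g^{-3}$. Then $\tilde u\in\A$ is Lipschitz, $|\tilde u|\leq C$, and $|\nabla\tilde u|\leq C$ off $S$. By (\ref{littleo}),
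\begin{equation}\label{tails}
\int_\Omega(|\nabla\tilde u|-g/2)_+=o(g^{\gamma-1}),\qquad\int_\Omega\min(|\nabla\tilde u|,g)^2=o(g^\gamma).
\end{equation}
For $x\in{\rm supp}\,X$, the vector $\nabla\tilde u(x)$ is an average of positive multiples of $\nu(x')$ with $|x'-x|\leq1/g$. So it is non-zero, and its direction is within $Cg^{-\gamma}$ of $\nu(x)$. In particular $X\cdot\nabla\tilde u\geq|\nabla\tilde u|/2$ on $S$ for large $g$.

Define
\[w(x)=w_g(x)=\min_{t\geq0}\{\tilde u(\Phi_{-t}x)+gt\},\qquad G=\{w<\tilde u\}.\]
The minimum is attained at some $t\leq C/g$. Hence $w$ is Lipschitz and $0\leq\tilde u-w\leq C$. Also $G\subset{\rm supp}\,X$, so $w\in\A$, and $\nabla w=\nabla\tilde u$ a.e.\ off $G$.

Let $x\in{\rm supp}\,X$ be a point where $w$ is differentiable, let $t$ attain the minimum, and put $x'=\Phi_{-t}x$. Since $\tilde u\circ\Phi_{-t}+gt$ touches $w$ from above at $x$, and $t$ is optimal,
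\[\nabla w(x)=D\Phi_{-t}(x)^T\nabla\tilde u(x'),\qquad X(x)\cdot\nabla w(x)=X(x')\cdot\nabla\tilde u(x')\leq g,\]
with equality if $t>0$. It follows that $|\nabla\tilde u(x')|\leq2g$, and so $|\nabla w|\leq Cg$. Moreover $D\Phi_{-t}=Id+O(1/g)$ and $|x-x'|\leq C/g$. So the direction of $\nabla w(x)$ is within $Cg^{-\gamma}$ of $\nu(x)$.

Since $X\cdot\nabla w=g$ a.e.\ on $G$,
\[\int_G(X\cdot\nabla\tilde u-g)=\int_\Omega X\cdot\nabla(\tilde u-w)=-\int_G(\tilde u-w)\,\nabla\cdot X\geq-C|G| .\]
Thus $(g/2-C)|G|\leq\int(|\nabla\tilde u|-g/2)_+$, and $|G|=o(g^{\gamma-2})$ by (\ref{tails}). Using (\ref{excess}) and (\ref{tails}), we conclude that
\begin{align*}
E(\nabla w)&\leq E(\nabla\tilde u)+Cg^{1-2\gamma}|G|=o(g^{-1-\gamma}),\\
\|\nabla w\|^2&\leq C\int_\Omega\min(|\nabla\tilde u|,g)^2+Cg^2|G|=o(g^\gamma),\\
\int_\Omega|\nabla w-\nabla\tilde u|&\leq Cg|G|+\int_\Omega(|\nabla\tilde u|-g/2)_+\to0 .
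\end{align*}
This proves the lemma. \hfill$\Box$\\

\begin{lemma}\label{stab}
If $v,w\in\A$ and $|\nabla w|\leq g$, then
\begin{multline*}
\int_\Omega\min(|v-w|,1)\,|\nabla w|\\
\leq C\Big(E(\nabla w)+\|\nabla v\|\sqrt{gE(\nabla w)}+\sqrt{gE(\nabla v)\,\|\nabla v\|\,\|\nabla w\|}\Big).
\end{multline*}
\end{lemma}
{\bf Proof.} We may assume $0\in\Omega$. By the Poincar\'e lemma, $J_i=\sum_l\partial_lP_{il}$ in distributions, where
\[P_{il}(x)=\int_0^1t^{n-2}\big(J_i(tx)x_l-J_l(tx)x_i\big)\,dt\]
is bounded and antisymmetric. Let $\chi=\min(|v-w|,1)\in H_0^1(\Omega)$, and let $\nu_v$, $\nu_w$ be the directions of $\nabla v$, $\nabla w$. At almost every point $\nabla\chi$ equals $0$ or $\pm(\nabla v-\nabla w)$. Hence, by antisymmetry,
\begin{align*}
\int_\Omega\chi\,J\cdot\nabla w&=-\int_\Omega\sum_{i,l}P_{il}\,\partial_iw\,\partial_l\chi\\
&\leq C\int_\Omega|\nabla v||\nabla w|\big(|\nu_w-\nu|+|\nu_v-\nu|\big).
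\end{align*}
The integration by parts holds for smooth functions, and extends by density since $J$ and $P$ are bounded. The left side is at least $\int\chi a|\nabla w|-E(\nabla w)$. By (\ref{excess}) and the Cauchy-Schwarz inequality, the two terms on the right are at most $C\|\nabla v\|\sqrt{gE(\nabla w)}$ and $C\big(E(\nabla v)\int|\nabla v||\nabla w|^2\big)^{1/2}$. The last integral is at most $g\|\nabla v\|\|\nabla w\|$. \hfill$\Box$\\

In the plane, the regularity of $J$ follows from that of the data. The proof uses the familiar two-sided comparison for eikonal equations; see \cite{CC} for constant coefficients and \cite{CaC} for related estimates with H\"older coefficients.

\begin{lemma}\label{plane}
Let $n=2$ and $0<\gamma<1$. If $(\sigma,u)$ is admissible and $a\in C^{2\gamma}(\overline\Omega)$, then $J\in C^\gamma_{loc}(\Omega)$.
\end{lemma}
{\bf Proof.} Write $J=(-\partial_2\rho,\partial_1\rho)$, where $\rho$ is Lipschitz and $|\nabla\rho|=a$ a.e. Since $a$ is continuous, the increment of $\rho$ along any Lipschitz curve $c$ is at most ${\cal L}(c)=\int_ca\,ds$.

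Fix a disc $B$ with $\overline B\subset\Omega$, and let $0<\eps<\frac12\min a$. Every smooth $w$ close enough to $u$ in $W^{1,1}$ satisfies $E(\nabla w)<\eps\int_B|\nabla w|$. By the coarea formula and Sard's theorem, some component $c$ of a regular level set of $w$ has finite length and, suitably oriented, satisfies
\[\int_c(a-\partial_s\rho)\,ds<\eps\,{\cal H}^1(c\cap B).\]
The integrand is non-negative. It follows that $c$ meets $B$, is not closed, and has length at most $2\,{\rm osc}\,\rho/\min a$. Hence both ends of $c$ tend to $\partial\Omega$, and on every subarc the increment of $\rho$ is at least ${\cal L}-C\eps$.

Parametrize $c$ by arc length, with $x=c(0)\in B$. Let $e\in\R^2$ be small in terms of ${\rm dist}(B,\partial\Omega)$, and put $\ell=|e|^{1-\gamma}$. For $-\ell\leq s\leq0$ let $c_\pm(s)=c(s)\pm(1+s/\ell)e$. Then $|c_\pm-c|\leq|e|$ and $|c_\pm'-c'|=|e|^\gamma$. The first differences of $a(c)$ and of $|c'|$ are thus $O(|e|^\gamma)$, and their symmetric second differences are $O(|e|^{2\gamma})$. Therefore
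\[{\cal L}(c_+)+{\cal L}(c_-)\leq2{\cal L}(c|_{[-\ell,0]})+C\ell|e|^{2\gamma}.\]
This gives $\rho(x+e)+\rho(x-e)-2\rho(x)\leq C|e|^{1+\gamma}+C\eps$. The arc $c|_{[0,\ell]}$ gives the corresponding lower bound. The constant $C$ does not depend on $B$ or $\eps$. Letting $\eps\to0$ and shrinking $B$ to an arbitrary point, we obtain
\[|\rho(x+e)+\rho(x-e)-2\rho(x)|\leq C|e|^{1+\gamma}\]
locally uniformly in $\Omega$. A continuous function with this property belongs to $C^{1,\gamma}_{loc}$ \cite[Chapter V, \S4]{St}. \hfill$\Box$\\

{\bf Proof of Theorem \ref{conv}:} By Lemma \ref{trunc}, $K(g^{1+2\gamma})=o(g^\gamma)$. So Proposition \ref{shadow} applies, and $\lambda b^k\to J$. With $g=(k/\lambda)^{1/(1+2\gamma)}$, (\ref{quasi}) gives
\[\|\nabla v^k\|^2=o(g^\gamma),\qquad E(\nabla v^k)=o(g^{-1-\gamma}).\]
Apply Lemma \ref{stab} to $v^k$ and $w_g$, with $Cg$ in place of $g$. In the last two terms the powers of $g$ cancel exactly, so the right side is $o(1)$. Since $w_g\to u$ in $W^{1,1}$,
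\[\int_\Omega\min(|v^k-w_g|,1)\,|\nabla u|\to0 .\]
As $|\nabla u|>0$ a.e., $v^k\to u$ in measure. The sequence $v^k$ is bounded in $W^{1,1}$, so it converges to $u$ in $L^1$, and so does $u^k$. The last assertion of the theorem is Lemma \ref{plane}. \hfill$\Box$

\begin{remark}
Theorem \ref{conv} does cover potentials outside $H^1$. Fix an integer $m\geq2/\gamma$. For $i=1,2,\dots$ in turn, place the blocks $(H,\ell_l,h_l)$, $i\leq l\leq mi$, of Section 3, followed by their mirror images in reverse order. The total width is finite and $J\in C^\gamma$. In the $i$-th group $u=y$ for $|y|\geq2h_i$, and $|\nabla u|\leq Ch_i/h_l$ in block $l$. The part $|y|\leq2h_i$ of this group contributes at most $Cih_i^{2-\gamma}$ to $\int|\nabla u|^{2-\gamma}$, and at least $ch_i^2h_{mi}^{-\gamma}\geq c$ to $\int|\nabla u|^2$. Hence $u\in W^{1,2-\gamma}\setminus H^1$.
\end{remark}

\end{document}
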